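# The complexity of exact change-point detection for streams of graph signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a stream of $T$ signals on a graph with $p$ nodes can be segmented exactly by penalized least squares. The exact methods in use need order $T^2$ operations in the worst case. We show that the problem they solve is equivalent to a geometric question in dimension $p+1$: which blue balls enclose all the red balls? This gives an exact detector with expected running time $O(T^{2-2/(\lceil p/2\rceil+2)+\varepsilon})$ on every input, which is $T^{4/3+\varepsilon}$ for two nodes. It also gives lower bounds. For weighted observations and every even $p$, a smaller exponent would improve the 1991 bound for Euclidean minimum spanning trees in $\mathbb R^{p+1}$. Without weights, the exponent $2-4/p+O(p^{-2})$ is optimal in the same sense up to its last term. Under the Strong Exponential Time Hypothesis, essentially quadratic time is already necessary for $p=2^{O(\log^*T)}$.

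## 1 Introduction

Least-squares segmentation is a basic tool of signal processing and statistics (Truong et al., 2020). Since Bellman (1961) it has been solved exactly by dynamic programming. This takes order $T^2$ operations with a penalty per segment (Jackson et al., 2005), and order $dT^2$ with $d$ segments (Auger and Lawrence, 1989).

Streams of graph signals lead to the multivariate version of the problem. De la Concha, Vayatis and Kalogeratos (2021) move a stationary stream to the spectral domain and minimize a least-squares criterion there, with a Lasso or variable-selection penalty. Their guarantees are stated for exact minimizers, and their detectors inherit the quadratic cost.

Much work has gone into avoiding that cost. The pruning rules PELT (Killick et al., 2012), FPOP (Maidstone et al., 2017), GeomFPOP (Pishchagina et al., 2024) and DUST (Runge et al., 2025) are exact and often very fast. However, Runge et al. exhibit data on which no candidate can be pruned. Faster methods with guarantees either approximate the criterion (Guha et al., 2006) or treat a single change under a stochastic model (Pishchagina et al., 2023, who use convex hulls). To our knowledge, no published exact multivariate method is strongly subquadratic in the worst case, and no lower bound explains the difficulty.

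This paper gives both an algorithm and such lower bounds. Each state of the dynamic program is a ball in $\mathbb R^{p+1}$, and the recursion asks for a ball enclosing all the earlier ones. Conversely, every configuration of red and blue balls can be encoded in a stream of linear length, with no loss of dimension. This converse is what makes the lower bounds match the algorithm for even $p$.

Relating a dynamic program to a static core problem follows Künnemann et al. (2017), who did so for other recursions, including low-rank ones. Representing points of a Lorentzian space by balls is classical. The algorithm combines random sampling (Clarkson and Shor, 1989) with shallow cuttings (Matoušek, 1992). The new parts are the identification of the core problem of segmentation, the reductions in both directions, and their consequences.

Sec. 2 fixes the notation. Sec. 3 formulates the problem and describes the detector. Sec. 4 states the results, which are proved in Appendix A.

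## 2 Basic concepts and notations

We write $x^{(i)}$ for the $i$-th entry of a vector, $|x|$ for its Euclidean norm, and $a_+=\max(a,0)$. The graph has $p\ge2$ nodes.

**Definition 1.** For a symmetric graph shift operator $U\Theta U^\top$, the **Graph Fourier Transform** (GFT) of a signal $y\in\mathbb R^p$ is $U^\top y$. A centered random signal is **stationary** if its covariance is $U\operatorname{diag}(P)U^\top$. The vector $P$ is its **power spectral density** (PSD).

**Definition 2.** The **exponent** $\omega(\Pi)$ of a problem $\Pi$ is the infimum of the $\gamma>1$ such that every instance of size $n$ can be solved in expected time $O(n^\gamma)$. Arithmetic operations, square roots, comparisons and draws of random integers have unit cost. Algorithms must always be correct, and the expectation is over their own random choices.

**Definition 3.** Consider $n$ closed balls in $\mathbb R^k$, possibly of radius zero, each colored red or blue. The problem $\mathrm{ENC}_k$ asks whether every blue ball contains every red ball. The problem $\mathrm{ALLENC}_k$ asks for the list of the blue balls that contain every red ball.

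**Definition 4.** For $Z\in\mathbb R^p$ and reals $W,A$ with $W+A\ge0$, let $\mathcal B(W,Z,A)\subset\mathbb R^{p+1}$ be the ball with center $(Z,\frac{W-A}2)$ and radius $\frac{W+A}2$.

The top of this ball is at height $W$ and its bottom is at height $-A$. Every ball has exactly one such representation. The next two properties are used throughout.

**Property 1.** If $W<W'$, then $\mathcal B(W,Z,A)\subseteq\mathcal B(W',Z',A')$ if and only if
$$A+\frac{|Z'-Z|^2}{W'-W}\le A'. \tag{1}$$

Indeed, put $w=W'-W$ and $a=A'-A$. Containment means that $w+a\ge0$ and $|Z'-Z|^2+(w-a)^2/4\le(w+a)^2/4$. The second condition reads $|Z'-Z|^2\le wa$, and it implies the first.

**Property 2.** If $W<W'$, then (1) fails if and only if $\langle\varphi,\psi\rangle<0$, where
$$\varphi=(1,\;WA-|Z|^2,\;A,\;W,\;Z),\qquad \psi=(W'A'-|Z'|^2,\;1,\;-W',\;-A',\;2Z')$$
are vectors of $\mathbb R^{p+4}$.

This holds because the inner product equals $wa-|Z'-Z|^2$.

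## 3 Exact change-point detection for a stream of graph signals

### 3.1 Problem formulation

We observe graph signals $y_1,\dots,y_T$ under the following hypotheses.

1. The basis $U$ and the PSD $P>0$ are known.
2. Each $y_t$ has a known weight $w_t>0$, for instance the number of measurements that it averages. De la Concha et al. use **unit weights**, $w_t=1$.
3. The dimension $p$ is fixed unless stated otherwise. Constants may depend on $p$ and $\varepsilon$.

Nothing is assumed about the distribution of the data. Set
$$x_t=\operatorname{diag}(P)^{-1/2}U^\top y_t,\qquad W_t=\sum_{s\le t}w_s,\qquad Z_t=\sum_{s\le t}w_sx_s .$$
The map $y_t\mapsto x_t$ is invertible, so the results hold on every graph with $p$ nodes. For Lasso parameters $\lambda_i\ge0$, a segmentation $0=\tau_0<\dots<\tau_d=T$ has cost
$$C(\tau)=\sum_{l=1}^d\min_{\mu\in\mathbb R^p}\sum_{t=\tau_{l-1}+1}^{\tau_l}w_t\Big(|x_t-\mu|^2+2\sum_i\lambda_i|\mu^{(i)}|\Big).$$
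With unit weights and $\lambda_i=\lambda\sqrt{P^{(i)}}/2$, this is $T$ times the cost of the Lasso-based detector of de la Concha et al. Soft thresholding gives $C(\tau)=\sum_tw_t|x_t|^2-\sum_lg(\tau_{l-1},\tau_l)$, where the **gain** of a segment is
$$g(s,t)=\frac{1}{W_t-W_s}\sum_{i=1}^p\Big(|Z_t^{(i)}-Z_s^{(i)}|-\lambda_i(W_t-W_s)\Big)_+^2 . \tag{2}$$
Plain least squares is the case $\lambda_i=0$, where $g(s,t)=|Z_t-Z_s|^2/(W_t-W_s)$.

Given a penalty $\beta>0$, the **value** of $\tau$ is $\sum_lg(\tau_{l-1},\tau_l)-\beta d$. The best value $F_t$ for the first $t$ signals satisfies
$$F_0=0,\qquad F_t=\max_{s<t}\{F_s+g(s,t)\}-\beta. \tag{3}$$

We consider two problems for plain least squares.

- $\mathrm{OPT}_p$: find one segmentation of maximal value.
- $\mathrm{PREFIX}_p$: find every $F_t$ and a maximizer in (3). This is the output of the penalized dynamic programs cited in Sec. 1.

A superscript, as in $\mathrm{OPT}^1_p$, denotes the restriction to unit weights.

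### 3.2 A detector based on listing conflicts

***Conflicts.*** Let $R$ and $B$ be sets of indices with $\max R<\min B$, carrying numbers $(A_s)_{s\in R}$ and $(\theta_t)_{t\in B}$. The size of this instance is $n=|R|+|B|$. A pair $(s,t)$ is a **conflict** if $A_s+g(s,t)>\theta_t$.

For plain least squares, Property 1 says that a conflict is a red ball $\mathcal B(W_s,Z_s,A_s)$ not contained in a blue ball $\mathcal B(W_t,Z_t,\theta_t)$. Adding one constant to all $A_s$ and $\theta_t$ makes the radii nonnegative.

***The detector.*** Alg. 1 never discards a candidate change-point. It examines the candidates in random batches of doubling size, so that each batch has few conflicts with the best values found so far. Lemma 2 in the appendix lists these conflicts without scanning all pairs.

> **Algorithm 1: Conflict-based change-point detector**
>
> **Input:** $(W_t,Z_t)_{t=0}^T$ and the penalties.
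> **Output:** $F_1,\dots,F_T$ and maximizers in (3).
>
> Set $F_0=0$ and $F_t=-\infty$ for $t>0$. Call Solve$(0,T)$.
>
> Solve$(l,r)$:
> 1. If $l=r$, return. Otherwise put $m=\lfloor(l+r)/2\rfloor$ and call Solve$(l,m)$.
> 2. Arrange $R=\{l,\dots,m\}$ in a uniformly random order $s_1,s_2,\dots$. Let $B=\{m+1,\dots,r\}$, $A_s=F_s$ and $\theta_t=A_{s_1}+g(s_1,t)$.
> 3. For $k=0,1,\dots$ while $2^k<|R|$: list the conflicts between $\{s_i:2^k<i\le2^{k+1}\}$ and $B$, then raise each $\theta_t$ to the largest listed $A_s+g(s,t)$, if there is one.
> 4. For $t\in B$, replace $F_t$ by $\max(F_t,\theta_t-\beta)$ and record the maximizer.
> 5. Call Solve$(m+1,r)$.

## 4 Computational geometry approach

Let
$$e_p=2-\frac{2}{\lceil p/2\rceil+2}.$$
The first result breaks the quadratic barrier in every fixed dimension.

**Theorem 1.** *For every $\varepsilon>0$, all weights and all $\lambda_i\ge0$, the recursion (3) can be solved exactly in expected time $O(T^{e_p+\varepsilon})$. Optimal segmentations with $d$ segments, for all $d\le d_{\max}$, can be found in expected time $O(d_{\max}T^{e_p+\varepsilon})$.*

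The second statement handles any penalty that depends on $d$, so it covers the Lasso-based detector. The variable-selection criterion is minimized by applying it to each candidate set of frequencies. If at most $k\ge2$ frequencies are active, this takes $O(p^kd_{\max}T^{e_k+\varepsilon})$ after the GFT, with a constant independent of $p$. The exponent then depends on the sparsity and not on the size of the graph.

The main result shows that nothing is lost in passing to balls.

**Theorem 2.** *For every $p\ge2$:*

1. *We have*
$$\omega(\mathrm{ENC}_{p+1})\le\omega(\mathrm{OPT}_p)\le\omega(\mathrm{PREFIX}_p)=\omega(\mathrm{ALLENC}_{p+1})\le e_p .$$
2. *If one of these four exponents is smaller than $e_p$, then all four are.*
3. *Weights are worth at most four dimensions:*
$$\omega(\mathrm{PREFIX}^1_p)\le\omega(\mathrm{PREFIX}_p)\le\omega(\mathrm{PREFIX}^1_{p+4}).$$

This places segmentation among long-studied geometric problems. Let $\mathrm{MST}_k$ be the Euclidean minimum spanning tree problem in $\mathbb R^k$. For $k\ge3$, the best exponent we know of is $2-2/(\lceil k/2\rceil+1)$, due to Agarwal et al. (1991). Hopcroft's problem $\mathrm{HOP}$ asks whether one of $n$ points in the plane lies on one of $n$ lines. It can be solved in time $O(n^{4/3})$ (Chan and Zheng, 2022), which is optimal among partitioning algorithms (Erickson, 1996).

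**Theorem 3.**

1. *For $p\ge2$, $\omega(\mathrm{OPT}_p)\ge\omega(\mathrm{MST}_{p+1})$. Moreover, $\omega(\mathrm{OPT}_3)\ge\omega(\mathrm{HOP})$.*
2. *For $p\ge5$, $\omega(\mathrm{OPT}^1_p)\ge\omega(\mathrm{MST}_{p-2})$. Moreover, $\omega(\mathrm{OPT}^1_6)\ge\omega(\mathrm{HOP})$.*
3. *Assume the Strong Exponential Time Hypothesis (SETH). There is a constant $c$ such that, for $p=\lceil c^{\log^*T}\rceil$ and any $\delta>0$, no word-RAM algorithm solves $\mathrm{OPT}^1_p$ in time $O(T^{2-\delta})$. This holds even when $\beta$ and the entries of the $x_t$ are integers of $O(\log T)$ bits.*

*All three statements also hold for finding the best segmentation with exactly seven segments.*

Here $\log^*$ is the iterated logarithm. A 2026 preprint of Saha, Xu and Ye, which we quote from memory and do not use, extends the hardness result behind item 3 to arbitrarily slowly growing dimensions. Our reduction adds only two dimensions, so such improvements carry over.

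The table compares the bounds. Going below an entry in the last two rows would improve the spanning tree exponent of Agarwal et al.

| $p$ | 2 | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|---|
| Exponent of Alg. 1 | 4/3 | 3/2 | 3/2 | 8/5 | 8/5 | $2-4/p+O(p^{-2})$ |
| Barrier, general weights | 4/3 | 4/3 | 3/2 | 3/2 | 8/5 | $2-4/p+O(p^{-2})$ |
| Barrier, unit weights | – | – | – | 4/3 | 4/3 | $2-4/p+O(p^{-2})$ |

Alg. 1 also applies to likelihoods that contain logarithms, with any polynomial accuracy.

**Theorem 4.** *Fix $C>0$ and rational functions $R_0,\dots,R_J,Q_1,\dots,Q_J$ on $\mathbb R^q$. Suppose that*
$$g(s,t)=R_0(\Delta)+\sum_{j=1}^JR_j(\Delta)\log Q_j(\Delta),\qquad\Delta=V_t-V_s,$$
*for given vectors $V_0,\dots,V_T\in\mathbb R^q$. Suppose that for all $s<t$ the denominators are nonzero, $|R_j(\Delta)|\le T^C$ and $T^{-C}\le Q_j(\Delta)\le T^C$. Then a segmentation whose value is within $T^{-C}$ of the maximum can be found in expected time $O(T^{2-1/(q+1)+\varepsilon})$.*

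For example, simultaneous changes in the mean and the PSD are detected with the gain $-(t-s)\sum_i\log(v_0+\hat v_i(s,t))$. Here $\hat v_i$ is the empirical variance of frequency $i$, and $v_0>0$ is a variance floor. If the data, $v_0$ and $1/v_0$ are polynomially bounded, Theorem 4 applies with $q=2p+1$. For a single series it gives $T^{7/4+\varepsilon}$ for the mean-and-variance problem, which Runge et al. (2025) single out as difficult.

## 5 Conclusion

Exact least-squares segmentation of a stream of graph signals is strongly subquadratic in every fixed dimension. Under SETH it stops being so when the dimension grows even extremely slowly. For weighted streams, the dynamic program has the same exponent as ball enclosure one dimension higher. For even $p$, our exponent meets the spanning tree barrier.

Several questions remain. The lower bounds are conditional, and they do not reach $e_p$ for odd $p$ or for unit weights. In particular, they do not exclude a near-linear algorithm for unit weights and $p\in\{2,3,4\}$. The algorithm has large constants and has not been implemented, so we make no claim that it competes with pruning on typical data.

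## A Proof of Theorems 1 to 4

We first state the published results that we use, then prove four lemmas, and finally deduce the theorems.

**Theorem A** (shallow cuttings; Matoušek, 1992). *Fix $D$ and $r$. Given $m\ge m_0(D,r)$ open lower halfspaces in $\mathbb R^D$, one can compute in time $O(m)$ at most $C_Dr^{\lfloor D/2\rfloor}$ possibly unbounded simplices with two properties. Each simplex meets at most $2m/r$ of the halfspaces. Every point lying in at most $m/r$ of the halfspaces is covered.*

**Theorem B** (Matoušek and Patáková, 2015). *Any $n$ points in $\mathbb R^D$ can be preprocessed in expected time $O(n\log n)$ so that the points in a query set can be counted in time $O(n^{1-1/D+\varepsilon})$. The query set may be any Boolean combination of a bounded number of polynomial inequalities of bounded degree.*

**Theorem C** (Chan, 1999; Agarwal et al., 1991). *Let $\gamma>1$ and $\mathcal X\subseteq\mathbb R^k$. Suppose that, for $n$ red and blue points of $\mathcal X$ and any $\rho$, one can decide in time $O(n^\gamma)$ whether some red–blue distance is less than $\rho$. Then a closest red–blue pair can be found in expected time $O(n^\gamma)$. If $\mathcal X=\mathbb R^k$, then $\mathrm{MST}_k$ can be solved in expected time $O(n^\gamma\log^kn)$.*

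**Theorem D** (Chen, 2020). *Under SETH there is a constant $c_0$ such that finding a closest red–blue pair among $n$ points in dimension $c_0^{\log^*n}$, with integer coordinates of $O(\log n)$ bits, requires time $n^{2-o(1)}$.*

Below, $N$ denotes the number of conflicts in an instance of size $n$. A **block** is a product $R'\times B'\subseteq R\times B$.

**Lemma 1.** *Let $\gamma>1$, and let $\kappa\ge1$ possibly depend on $T$. Suppose that a gain $g$ can be evaluated in time $O(\kappa)$, and that its conflicts can be listed in expected time $O(\kappa n^{\gamma-1}(n+N))$. Then Alg. 1 solves (3) in expected time $O(\kappa T^\gamma\log T)$. The same bound holds for computing all the maxima $\max_{s<t}\{A_s+g(s,t)\}$ for given $A_s$.*

*Proof.* After round $k$ of Step 3, $\theta_t$ is the maximum of $A_s+g(s,t)$ over the first $\min(2^{k+1},|R|)$ candidates. By induction, when Solve$(l,r)$ starts, the $F_s$ with $s<l$ are final, and they have been taken into account in every $F_t$ with $l\le t\le r$. Hence the algorithm is correct.

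Fix $t$ and $i>2^k$. By symmetry, $s_i$ is strictly better than all of $s_1,\dots,s_{2^k}$ with probability at most $1/(2^k+1)$. Each round therefore has at most $|B|$ conflicts in expectation. Steps 2–4 on $n$ indices cost $O(\kappa n^\gamma\log n)$, and the sum over the levels of the recursion is geometric because $\gamma>1$. For the last statement, use the given $A_s$ in Step 2. ∎

**Lemma 2.** *Consider plain least squares, and let $1\le h\le n$. In time $O(h(n/h)^{e_p+\varepsilon}+N)$ one can list some of the conflicts and cover all the others by $O((n/h)^{e_p+\varepsilon})$ disjoint blocks whose sides have at most $h$ elements. In particular, all conflicts can be listed in time $O(n^{e_p+\varepsilon}+N)$.*

*Proof.* We use the standard alternation of primal and dual cuttings. By Property 2, a conflict is an inequality
$$\psi_t^{(1)}+\varphi_s^{(2)}+\langle\varphi'_s,\psi'_t\rangle<0,\qquad\varphi'_s,\psi'_t\in\mathbb R^{p+2}.$$
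So we may view either side as points of $\mathbb R^{p+3}$ and the other side as open lower halfspaces. Put $k=\lfloor(p+3)/2\rfloor$, so that $e_p=2k/(k+1)$, and fix a large constant $r$.

Take a block whose sides have at most $m$ elements. Whenever a side has bounded size, scan the block directly in time $O(m)$. Otherwise apply Theorem A to the halfspaces of $R'$.

A point of $B'$ that is not covered has more than $|R'|/r$ conflicts. List them by scanning $R'$, at cost $O(r)$ per conflict, and remove the point. Assign each remaining point to one simplex that contains it. Split the points of each simplex into groups of at most $\lceil m/r^k\rceil$, and pair each group with the halfspaces that meet its simplex. This gives $O(r^k)$ disjoint blocks with sides $O(m/r)$ and $O(m/r^k)$.

Repeat the step in each of these blocks with the roles exchanged. The two steps produce at most $Cr^{2k}$ disjoint blocks with sides at most $Cm/r^{k+1}$, where $C$ does not depend on $r$. They take time $O(m)$, plus $O(1)$ per listed conflict.

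Iterate until the sides are at most $h$. The number of blocks is then $O((n/h)^\alpha)$, where
$$\alpha=\frac{\log(Cr^{2k})}{\log(r^{k+1}/C)}\longrightarrow e_p\qquad(r\to\infty).$$
Since $\alpha>1$, the work of the successive rounds sums geometrically to $O(h(n/h)^\alpha+N)$. Taking $h=1$ gives the last statement. ∎

**Lemma 3.** *Let $\gamma>1$. Suppose that the indices $t\in B$ having at least one conflict can be found in expected time $O(\kappa n^\gamma)$. Then all conflicts can be listed in expected time $O(\kappa n^{\gamma-1}(n+N)\log n)$.*

*Proof.* Build a balanced binary tree on $R$ and send $B$ to its root. At each node, find the received indices that conflict with some index below that node, and send them to both children. The leaves list the conflicts. At each depth, the calls have size at most $n$ each and total size at most $n+2N$. ∎

The next lemma encodes an arbitrary configuration in a stream. All the lower bounds rest on it.

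**Lemma 4.** *Consider $n$ sites, consisting of red triples $(a_i,u_i,A_i)$ and blue triples $(b_j,v_j,B_j)$ in $\mathbb R\times\mathbb R^p\times\mathbb R$, with at least one of each color. Suppose that the $a_i$ are at least $5$ and pairwise at least $5$ apart, and likewise the $b_j$. Put*
$$f(i,j)=A_i+B_j+\frac{|v_j-u_i|^2}{a_i+b_j}.$$
*In time $O(n\log n)$ one can construct a weighted stream in $\mathbb R^p$ of length $T=O(n)$, a penalty $\beta$, a number $\Gamma$ and indices $t_j$ such that, for plain least squares,*
$$F_T=2\Gamma-\beta+\max_{i,j}f(i,j),\qquad F_{t_j}=\Gamma-\beta-B_j+\max_if(i,j). \tag{4}$$
*Every optimal segmentation of the whole stream has seven segments. If the $a_i$ and $b_j$ are integers bounded by $O(n)$, the weights can be taken equal to one.*

*Proof.* ***Construction.*** Let $L=5+\max_{i,j}\max(a_i,b_j)$. Let $M$ be the maximum of $100$, $L$ and all the numbers $|u_i|,|v_j|,|A_i|,|B_j|$. Set
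$$K=M^5,\qquad H=K^3,\qquad\beta=\tfrac23H^2,\qquad\Gamma=K^2/L .$$
Fix a unit vector $e\in\mathbb R^p$. Give the red and blue sites the rewards
$$\rho_i=A_i+\Gamma-\frac{|u_i-Ke|^2}{L-a_i-2},\qquad\rho_j=B_j+\Gamma-\frac{|v_j-Ke|^2}{L-b_j-2}.$$
All rewards are at most $K^2$ in absolute value.

We work on the interval $[-L,L]$. A red site has a **peak** at $-a_i-1$, and a blue site has a peak at $b_j+1$. Peaks are at least $5$ apart, and at least $4$ away from $\pm L$. The **knots** are $\pm L$ and the triples $z-1,z,z+1$ for all peaks $z$. In the integer case, every integer of $[-L,L]$ is a knot. In both cases, consecutive knots are at least $1$ apart.

Define $Z$ on the knots as follows.

- At the ends, $Z(\pm L)=Ke$.
- For a site with peak $z$, vector $u$ and reward $\rho$, set $Z(z\pm1)=u$ and $Z(z)=u+\sqrt{H^2+\rho/2}\;e$.
- At all other knots, $Z=0$.

Let $w_t$ be the $t$-th gap between knots, and let $w_tx_t$ be the increment of $Z$ over that gap. A segment between knots $z<z'$ then has gain $|Z(z')-Z(z)|^2/(z'-z)$. Let $t_j$ be the index of the knot $b_j$.

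We treat together the whole stream and the prefix that ends at $b_j$. In both cases, the two ends are at least $4$ away from every peak between them. A **cut** is an interior change-point.

***Step 1: optimal cuts come in complete triples.*** Write $Z=He\,\mathbf 1_{\text{peaks}}+E$. Then $|E|\le K$, since $|\sqrt{H^2+\rho/2}-H|\le1$. Dropping $E$ changes the gain of a segment by at most $4HK+4K^2\le5HK$, and there are at most $2M$ segments. Hence
$$\big|\text{value}(\tau)+\beta-H^2\Phi(\tau)\big|\le10MHK,\qquad\Phi(\tau)=\sum\frac1\ell-\frac23\,\#\{\text{cuts}\}.$$
The sum is over the segments with exactly one endpoint at a peak, and $\ell$ is the length of the segment.

For each cut at a peak, divide its cost $2/3$ equally between the two adjacent segments. Then $\Phi$ is a sum of terms of three kinds.

- A segment between two peaks contributes $-2/3$.
- A segment between a peak and an end contributes $1/\ell-1/3\le-1/12$.
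- A cut that is not a peak contributes $-2/3$, plus $1/\ell-1/3$ for each adjacent segment that leads to a peak.

A term of the third kind is $0$ if exactly one adjacent segment leads to a peak and that segment has length $1$. If both lead to peaks and one has length $1$, the other has length at least $4$, so the term is at most $-1/12$. In the remaining cases, every segment leading to a peak has length at least $2$, and the term is at most $-1/3$.

Thus $\Phi=0$ when the cuts form a union of complete triples, possibly empty, and $\Phi\le-1/12$ otherwise. Since $H^2/12>20MHK$, the cuts of every optimal segmentation form a union of complete triples.

***Step 2: which triples are chosen.*** A complete triple gains $2H^2+\rho$ on its two unit segments and pays $3\beta=2H^2$. So $\text{value}(\tau)+\beta$ is the sum of the chosen rewards and the gains of the other segments.

Put $\delta_i=1/(L-a_i-2)-1/L$ for a red site, and define $\delta_j$ likewise with $b_j$ for a blue site. All these numbers are at least $L^{-2}$. We have three estimates.

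- A reward differs from $-K^2\delta$ by at most $4KM$.
- A segment of length $\ell$ with exactly one endpoint at $\pm L$ has gain within $3KM$ of $K^2/\ell$.
- Every other segment outside the triples has gain at most $4M^2$.

There are at most $M$ sites. Therefore
$$\big|\text{value}(\tau)+\beta-K^2\Psi(\tau)\big|\le6KM^2,\qquad\Psi(\tau)=\sum\frac1\ell-\sum_{\text{chosen sites}}\delta,$$
where the first sum is over the segments with exactly one endpoint at $\pm L$.

Consider the whole stream. If no site is chosen, then $\Psi=0$. If the first chosen site is a red site $i$, the first segment has $1/\ell=1/L+\delta_i$. If it is blue, the first segment has $1/\ell\le1/(L+5)\le1/L-L^{-2}$. The symmetric statements hold for the last segment, with the colors exchanged. Hence $\Psi=2/L$ if exactly one red site and one blue site are chosen, and $\Psi\le2/L-L^{-2}$ otherwise.

For the prefix ending at $b_j$, only the first segment enters the first sum. Its length is $L+b_j$ if no site is chosen. Hence $\Psi=1/L$ if the choice is a single red site, and $\Psi\le1/L-L^{-2}$ otherwise.

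Since $K^2L^{-2}>12KM^2$, optimal segmentations make these choices. For the whole stream this means six cuts, and so seven segments.

***Step 3: exact values.*** For a chosen red site $i$, the reward and the gain of the first segment add up to $A_i+\Gamma$. For a chosen blue site $j$, the reward and the gain of the last segment add up to $B_j+\Gamma$. The segment from $-a_i$ to $b_j$ gains $|v_j-u_i|^2/(a_i+b_j)$. This gives (4). ∎

***Proof of Theorem 1.*** For plain least squares, combine Lemmas 1 and 2.

For the gain (2), let $\sigma\in\{-1,0,1\}^p$. Define $Z^\sigma_t$ to have $i$-th entry $\sigma_iZ_t^{(i)}-\lambda_iW_t$ if $\sigma_i\ne0$, and $0$ otherwise. Call $(s,t)$ admissible for $\sigma$ if $Z^\sigma_s\le Z^\sigma_t$ in every coordinate. For an admissible pair, the $i$-th entry of $Z^\sigma_t-Z^\sigma_s$ lies between $0$ and the $i$-th positive part in (2). Some admissible $\sigma$ attains all these upper bounds at once. Therefore
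$$g(s,t)=\max_{\sigma\text{ admissible}}\frac{|Z_t^\sigma-Z^\sigma_s|^2}{W_t-W_s}.$$

Fix $\sigma$. Splitting at medians, one coordinate after another, partitions the admissible pairs into blocks whose sides have total size $O(n\log^pn)$ (Bentley, 1980). Apply Lemma 2 to each block, with $Z^\sigma$ in place of $Z$. Every listed pair is a conflict for $g$, and every conflict is listed between $1$ and $3^p$ times. The listing takes time $O(n^{e_p+\varepsilon}\log^pn+N)$, so Lemma 1 applies. The logarithms are absorbed by adjusting $\varepsilon$.

The best total gain with $d$ segments satisfies $F^d_t=\max_{s<t}\{F^{d-1}_s+g(s,t)\}$, where infeasible $s$ are omitted. Each $d$ takes one application of the last statement of Lemma 1. ∎

***Proof of Theorem 2.*** *Item 1.* Backtracking gives $\omega(\mathrm{OPT}_p)\le\omega(\mathrm{PREFIX}_p)$, and Theorem 1 gives $\omega(\mathrm{PREFIX}_p)\le e_p$. By Property 1, an algorithm for $\mathrm{ALLENC}_{p+1}$ finds the indices that have a conflict. Lemmas 3 and 1 then give $\omega(\mathrm{PREFIX}_p)\le\omega(\mathrm{ALLENC}_{p+1})$.

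Conversely, take $n$ balls in $\mathbb R^{p+1}$ and remove the duplicates of each color. We first choose the vertical direction so that distinct balls have their tops at distinct heights. Let $m(\xi)=(1,\xi,\dots,\xi^p)$. If two balls with centers $c,c'$ and radii $r,r'$ have equally high tops in the direction $m(\xi)$, then
$$\langle c-c',m(\xi)\rangle^2=(r-r')^2(1+\xi^2+\dots+\xi^{2p}).$$
For distinct balls this is not a polynomial identity in $\xi$. This is clear if $r=r'$. If $r\ne r'$, the right-hand side has simple complex roots, so it is not a square. Each pair thus excludes at most $2p$ values, and a random $\xi\in\{1,\dots,2pn^2\}$ works with probability at least $1/2$. Check it by sorting, repeat if necessary, and apply an orthogonal map that makes this direction vertical.

Write the red balls as $\mathcal B(W_i,Z_i,A_i)$ and the blue balls as $\mathcal B(W'_j,Z'_j,A'_j)$. Let $W^*=\max_iW_i$. A blue ball with $W'_j<W^*$ does not contain all the red balls. At most one blue ball has $W'_j=W^*$, and we test it directly.

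For the remaining blue balls, choose $\bar W$ strictly between $W^*$ and all their $W'_j$. Set
$$a_i=\nu(\bar W-W_i),\quad u_i=\sqrt\nu\,Z_i,\qquad b_j=\nu(W'_j-\bar W),\quad v_j=\sqrt\nu\,Z'_j,\quad B_j=-A'_j,$$
with $\nu$ large enough for the spacing condition of Lemma 4. By Property 1, blue ball $j$ contains red ball $i$ if and only if $f(i,j)\le0$.

By (4), the numbers $F_{t_j}$ solve $\mathrm{ALLENC}_{p+1}$, and $F_T$ solves $\mathrm{ENC}_{p+1}$. The number $F_T$ is the value of any optimal segmentation. It is also the value of any best segmentation with seven segments. The reduction takes expected time $O(n\log n)$, which proves item 1.

*Item 2.* By item 1, it suffices to show that an $O(n^\gamma)$ algorithm for $\mathrm{ENC}_{p+1}$, with $1<\gamma<e_p$, implies $\omega(\mathrm{PREFIX}_p)<e_p$. We turn detection into listing on small blocks, in the manner of Vassilevska Williams and Williams (2018).

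Apply Lemma 2 with $h=\lceil n^{1/10}\rceil$, and test each block for a conflict. If a block has one, halve both sides and recurse on the four sub-blocks. Each conflict causes at most four calls at each depth, and their sizes decrease geometrically. The listing therefore takes expected time
$$O\big(h^\gamma(n/h)^{e_p+\varepsilon}+Nh^\gamma\big)=O\big(n^{\gamma'-1}(n+N)\big),\qquad\gamma'=\max\Big(\frac65,\;e_p-\frac{e_p-\gamma}{10}+\varepsilon\Big).$$
Since $e_p\ge4/3$, we have $\gamma'<e_p$ for small $\varepsilon$. Lemma 1 concludes.

*Item 3.* The first inequality is trivial. For the second, let $\varphi_i,\psi_j$ be any nonzero vectors in $\mathbb R^k$. Apply Lemma 4 in dimension $k$ with
$$a_i=5i,\quad b_j=5j,\quad u_i=\sqrt{a_i}\,\frac{\varphi_i}{|\varphi_i|},\quad v_j=\sqrt{b_j}\,\frac{\psi_j}{|\psi_j|},\quad A_i=B_j=0 .$$
The stream has unit weights and length $O(n)$, and
$$f(i,j)=1-\frac{2\sqrt{a_ib_j}}{a_i+b_j}\cdot\frac{\langle\varphi_i,\psi_j\rangle}{|\varphi_i|\,|\psi_j|}. \tag{5}$$
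So $\mathrm{PREFIX}^1_k$ finds every $j$ for which some $\langle\varphi_i,\psi_j\rangle$ is negative, and $\mathrm{OPT}^1_k$ decides whether there is such a $j$. Take $k=p+4$, and use Property 2 followed by Lemmas 3 and 1. ∎

***Proof of Theorem 3.*** *Item 1.* By Theorems C and 2, the first claim follows if $\mathrm{ENC}_k$ can decide whether some red–blue distance in $\mathbb R^k$ is less than $\rho>0$.

In each coordinate, sort the blue values and cover them greedily by disjoint intervals of length $\rho/(2\sqrt k)$. Products of these intervals divide the blue points into groups of diameter at most $\rho/2$. In each coordinate, a red point is within $\rho$ of $O(1)$ intervals, and we attach it to the $O(1)$ corresponding groups. In time $O(n\log n)$ this gives subproblems of total size $O(n)$ that contain every pair at distance less than $\rho$.

In one subproblem, place the origin at one of its blue points. If a red point is at the origin, the answer is yes. Otherwise, for a red point $x$ and a blue point $z$, put $x^*=x/|x|^2$ and $c=\rho^2-|z|^2>0$. Then
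$$|x-z|^2-\rho^2=c\,|x|^2\Big(\frac{\rho^2}{c^2}-\Big|x^*+\frac zc\Big|^2\Big).$$
Thus $|x-z|\ge\rho$ if and only if $x^*$ lies in the closed ball with center $-z/c$ and radius $\rho/c$. The subproblem is an instance of $\mathrm{ENC}_k$, which proves the first claim.

Suppose now that all the points lie on one sphere. That sphere passes through the chosen origin, so the points $x^*$ lie in a hyperplane. Replace each blue ball by its intersection with this hyperplane. An empty intersection already shows that there is a close pair. So $\mathrm{ENC}_{k-1}$ suffices in this case.

For Hopcroft's problem we use a quadratic lifting, as in Erickson (1995). Represent points and lines by unit vectors $x,\ell\in\mathbb R^3$, so that incidence means $\langle x,\ell\rangle=0$. The matrices $X=xx^\top-I/3$ and $Y=I/3-\ell\ell^\top$ lie on the sphere of squared radius $2/3$ in the five-dimensional space of traceless symmetric matrices. Moreover,
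$$|X-Y|^2=\tfrac23+2\langle x,\ell\rangle^2 .$$
A closest red–blue pair therefore solves $\mathrm{HOP}$.Hence $\omega(\mathrm{HOP})\le\omega(\mathrm{ENC}_4)\le\omega(\mathrm{OPT}_3)$.

*Item 2.* For $x,z\in\mathbb R^{p-2}$, the quantity
$$|x-z|^2-\rho^2=\big\langle(x,|x|^2,1),\;(-2z,1,|z|^2-\rho^2)\big\rangle \tag{6}$$
is an inner product in $\mathbb R^p$. For the matrices above, $|X-Y|^2-\rho^2=\langle(X,1),(-2Y,\frac43-\rho^2)\rangle$ is an inner product in $\mathbb R^6$. In both cases, apply (5) and Theorem C.

*Item 3.* Take an instance from Theorem D. By binary search, it suffices to decide $O(\log n)$ times whether (6) is negative for some pair, with $\rho^2$ an integer plus $1/2$.

These inner products have absolute value at least $1/2$, and the vectors have norm $n^{O(1)}$. By (5), $|f(i,j)-1|\ge\eta$ for all pairs, for some $\eta=n^{-O(1)}$. In Lemma 4 we have $M=O(n)$, so $\beta$ and all the $|x_t|$ are at most $n^{O(1)}$.

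Compute $\beta$ and the entries of the $x_t$ to $C'\log n$ binary places. For a large enough constant $C'$, this changes the value of every segmentation by less than $\eta/4$. Given an optimal segmentation of the rounded stream, evaluate its value to accuracy $\eta/4$. By (4), this decides whether $\max f>1$.

Multiplying the data by a power of two, and $\beta$ by the square of that power, makes them integers of $O(\log n)$ bits without changing the optimizers. The stream has length $O(n)$ and dimension $c_0^{\log^*n}+2$, and it can be padded with zero coordinates. An $O(T^{2-\delta})$ algorithm would therefore contradict Theorem D.

Each of the three reductions uses only the number $F_T$ of Lemma 4, exactly or approximately. That value is attained with seven segments, which proves the last sentence of the theorem. ∎

***Proof of Theorem 4.*** Fix a small $\delta>0$, and let $\eta$ be a power of two in $[T^{-\delta}/2,\,T^{-\delta}]$. Cover $[T^{-C},T^C]$ by $O(T^\delta\log T)$ disjoint intervals $[z,(1+\eta)z)$. On each interval, replace $\log$ by its Taylor polynomial at $z$ of the constant degree $\lceil(2C+2)/\delta\rceil$, with the constant term computed to accuracy $T^{-2C-2}$. The error is at most $2T^{-2C-2}$.

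Let $\hat g$ be the resulting gain. For $T\ge4J$, the values of any segmentation under $g$ and $\hat g$ differ by at most $2JT^{-C-1}\le T^{-C}/2$. It therefore suffices to solve (3) exactly for $\hat g$.

Apply Theorem B to the points $(V_s,A_s)\in\mathbb R^{q+1}$, $s\in R$. Fix $t$ and one interval for each $Q_j$. Consider the condition that each $Q_j(V_t-V_s)$ lies in its interval and that $A_s+\hat g(s,t)>\theta_t$. It is a Boolean combination of a bounded number of polynomial inequalities of bounded degree in $(V_s,A_s)$. Hence $\kappa=O((T^\delta\log T)^J)$ queries decide whether $t$ has a conflict.

Lemmas 3 and 1 now give expected time $O(\kappa T^{2-1/(q+1)+\varepsilon/2}\log^2T)$. Choosing $\delta$ with $J\delta<\varepsilon/2$ completes the proof. ∎
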